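\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{tikz}
\usepackage[bookmarks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\zo}{\{0,1\}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SK}{\mathrm{SK}}
\newcommand{\SKP}{\mathrm{SK}_{\square}}
\newcommand{\GA}{\mathrm{GA}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rt}{\mathcal{R}}

\title{On the limits of a conditional inequality:\\ partitions versus protocols in secret key agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
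Romashchenko and Zimand proved that mutual information does not grow when we learn which rectangle of a partition contains the input pair, whether or not the partition comes from a protocol. The standard upper bounds on the secret key capacity, including the Gohari--Anantharam bound, follow from this inequality. They therefore remain valid when a trusted prover publicly announces such a rectangle. We show that the prover can help exponentially if the eavesdropper has side information. For infinitely many $k$ we construct a source with samples of $\poly(k)$ bits in which one announcement turns one sample into a nearly perfect $k$-bit key. For the same source, protocols with unlimited public communication and arbitrarily many independent samples obtain only $O(\log^3 k)$ key bits per sample. It follows that the Gohari--Anantharam bound is not tight: on suitable finite sources it is arbitrarily large while the capacity is arbitrarily small.
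\end{abstract}

\section{Introduction}

Take two random variables $X$ and $Y$, and picture the possible pairs $(x,y)$ as the cells of a table. If Alice knows $X$, Bob knows $Y$, and they talk according to a deterministic protocol, then the possible conversations cut the table into combinatorial rectangles. Some partitions into rectangles cannot be obtained in this way. In Figure~\ref{f:pinwheel}, any informative first message would split one of the five parts.

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.8]
\draw[thick,fill=gray!15] (0,2) rectangle (2,3);
\draw[thick,fill=gray!45] (2,1) rectangle (3,3);
\draw[thick,fill=gray!15] (1,0) rectangle (3,1);
\draw[thick,fill=gray!45] (0,0) rectangle (1,2);
\draw[thick] (1,1) rectangle (2,2);
\node at (-0.5,1.5) {$x$};
\node at (1.5,3.4) {$y$};
\end{tikzpicture}
\caption{A partition into rectangles that no protocol produces}
\label{f:pinwheel}
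\end{figure}

Conditioning on a conversation cannot increase the mutual information of the inputs, and the usual proof goes message by message. Romashchenko and Zimand~\cite{RZa,RZb} showed, for Kolmogorov complexity, that the messages play no role and only the rectangles matter. They even allow the rectangles to overlap, at a price that depends on the \emph{thickness}, the largest number of rectangles through one cell. We work with Shannon entropy, for which their inequality reads as follows (a related inequality appears in~\cite{KRV}).

\begin{theorem}[\cite{RZa,RZb}, Shannon form]
\label{t:rz}
Fix a covering of the table by rectangles, of thickness $\rho$, and let $T=t(X,Y)$ be one of its rectangles that contains $(X,Y)$. For every random variable $J$,
\begin{equation}
\label{e:rz}
I(X:Y\mid T,J)\le I(X:Y\mid J)+\log\rho .
\end{equation}
\end{theorem}

The inequality was devised in~\cite{RZa} to bound the length of a secret key, and it gives the exact answer when the eavesdropper sees only the conversation. In the general problem, posed by Maurer~\cite{Mau} and by Ahlswede and Csisz\'ar~\cite{AC}, the eavesdropper Eve also has data of her own. Alice, Bob and Eve receive the three components of many independent samples of a \emph{source} $(X,Y,Z)$. Alice and Bob talk in public for as long as they like, and then they must agree on a key about which Eve knows almost nothing. The best number of key bits per sample is the \emph{secret key capacity} $\SK$. Determining it has been an open problem since 1993.

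The upper bounds $I(X:Y)$ and $I(X:Y\mid Z)$ were improved to the intrinsic information~\cite{AC,MWa}, then to the reduced intrinsic information~\cite{RW}, and then by Gohari and Anantharam~\cite{GA} to
\begin{equation}
\label{e:ga}
\GA=\inf_J\Big[\,I(X:Y\mid J)+\sup_{U,V}\big(I(V:J\mid U)-I(V:Z\mid U)\big)\Big].
\end{equation}
Here $J$ is jointly distributed with the source, and $(U,V)$ is independent of $(J,Z)$ given $(X,Y)$. This is the best general bound we are aware of. Abin and Gohari~\cite{AG} conjectured that it is not attained for a certain binary source. We know of no earlier proof that it differs from the capacity for any source.

All these bounds use the structure of the conversation only through~\eqref{e:rz}. Theorem~\ref{t:rz} thus implies that they hold in a stronger model. A trusted prover, Merlin, sees the inputs of Alice and Bob and publicly announces the rectangle that contains them in a fixed partition. Then Alice and Bob talk as before. If $\SKP$ denotes the capacity in this model, then $\SK\le\SKP\le\GA$ (Theorem~\ref{t:barrier}). So the known bounds can be tight only if partitions are no better than protocols at producing keys. Partitions are known to beat protocols in communication cost~\cite{GPW,GJPW} and in the private computation of a function~\cite{Kus}. This does not settle our question, because here communication is free, many samples are processed together, and key obtained from some samples can encrypt the discussion of the others.
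\medskip

\textbf{Our contributions.} We show that partitions can be exponentially better.

\begin{theorem}
\label{t:gap}
For infinitely many $k$ there is an explicit source $(X,Y,Z)$, with samples of $\poly(k)$ bits, such that
\[
\SK=O(\log^3k)\qquad\text{and}\qquad k-o(1)\le\SKP\le\GA\le I(X:Y)\le(1+o(1))k .
\]
Moreover, from one sample and Merlin's announcement $T$, without further communication, Alice and Bob compute $k$-bit keys $K,K'$ with $\Pr[K\ne K']=o(1)$ and $H(K\mid T,Z)\ge k-o(1)$.
\end{theorem}

\begin{corollary}
\label{c:gap}
For all $L,\epsilon>0$ there is a finite source with $\SK<\epsilon$ and $\GA\ge\SKP>L$.
\end{corollary}

Thus the Gohari--Anantharam bound does not approximate the capacity within any constant factor, and neither does any other bound that is valid for partitions. The $\epsilon$ cannot be replaced by $0$ (Remark~\ref{r:zero}). Our sources have large alphabets, and we do not settle the conjecture of~\cite{AG} about their binary source.

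The proof needs an upper bound on the capacity that fails for partitions. We give one in Section~\ref{s:main}, for a class of sources in which Eve holds long random fingerprints of the inputs. It rests on a simple property of protocols: the part of a protocol that reveals little can be completed to a protocol that reveals little on \emph{every} input. In Section~\ref{s:tables} we build a source with a partition that cannot be completed in this way. Section~\ref{s:app} combines the two.

\section{Prerequisites, notation, and some useful lemmas}
\label{s:basics}

Random variables take finitely many values, and logarithms are in base $2$. We write $X^m=(X_1,\dots,X_m)$, $X_U=(X_i)_{i\in U}$, and $X_{-i}$ for all the coordinates except the $i$-th. The Kullback--Leibler divergence is denoted $\KL$, and $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ is the Hellinger distance. Recall that $h$ is a metric, $h^2$ is convex, $h^2\le2$, and $h^2\le\KL$. If $U$ is independent of $V$ and $V'$ is a function of $V$, then for every $\Pi$,
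\begin{equation}
\label{e:mono}
I(U:\Pi\mid V')\le I(U:\Pi\mid V).
\end{equation}

\begin{lemma}
\label{l:basic}\hfill
\begin{itemize}
\item[(1)] Let $U_1,\dots,U_l$ be independent, and let $\Pi$ be arbitrary. Let $v\subseteq[l]$ be a random set, independent of all these variables, that contains each index with probability at most $\beta$. Then $\Ex_v\,I(\Pi:U_v)\le\beta\,I(\Pi:U_1,\dots,U_l)$.
\item[(2)] Let $U$ be uniform on $\zo^b$ with $b\ge1$, and let $P_u$ be the law of $\Pi$ given $U=u$. For every distribution $\omega$, we have $I(U:\Pi)\le52\,b\;\Ex\,h^2(P_U,\omega)$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) By the chain rule and~\eqref{e:mono}, $I(\Pi:U_v)\le\sum_{i\in v}I(\Pi:U_i\mid U_{<i})$. Now average over $v$.

(2) Let $\bar P=\Ex P_U$. Convexity and the triangle inequality give $\Ex h^2(P_U,\bar P)\le4\,\Ex h^2(P_U,\omega)$. Let $\psi(z)=z\ln z-z+1$. For $z\le4$ we have $\psi(z)\le(z-1)^2\le9(\sqrt z-1)^2$. For $4<z\le2^b$ we have $\psi(z)\le z\ln z\le4b\ln2\,(\sqrt z-1)^2$. Since $P_u\le2^b\bar P$,
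\[
\KL(P_u\|\bar P)=\log e\sum_\pi\bar P(\pi)\,\psi\big(P_u(\pi)/\bar P(\pi)\big)\le13\,b\,h^2(P_u,\bar P).
\]
The average of the left hand side over $u$ is $I(U:\Pi)$.
\end{proof}

For completeness we prove the Shannon form of the conditional inequality.

\begin{proof}[Proof of Theorem~\ref{t:rz}]
Fix the value of $J$. For a rectangle $t=A\times B$, put $\alpha_t=\Pr[X\in A]$, $\beta_t=\Pr[Y\in B]$ and $p_t=\Pr[T=t]$. Given $T=t$, the variable $X$ lies in $A$. Hence $I(T:X)\ge\Ex\log(1/\alpha_T)$, and similarly for $Y$. By Jensen's inequality,
\[
I(X:Y\mid T)-I(X:Y)=H(T)-I(T:X)-I(T:Y)\le\Ex\log\frac{\alpha_T\beta_T}{p_T}\le\log\sum_t\alpha_t\beta_t .
\]
The last sum is the expected number of rectangles that contain a pair of independent copies of $X$ and $Y$, so it is at most $\rho$.
\end{proof}

\subsection{Protocols and partitions}

A \emph{protocol} is a finite rooted tree in which every inner node belongs to Alice or to Bob. The owner of the current node chooses a child, using his or her input and private coins. The leaf that is reached is the \emph{transcript}. The probability of visiting a node $v$ on input $(x,y)$ has the form $a_v(x)b_v(y)$, with nonnegative weights that equal $1$ at the root. If $v$ belongs to Alice and $v'$ ranges over its children, then
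\begin{equation}
\label{e:tree}
\sum_{v'}a_{v'}(x)=a_v(x)\qquad\text{and}\qquad b_{v'}(y)=b_v(y),
\end{equation}
and symmetrically at the nodes of Bob. Conversely, any nonnegative weights with these properties define a protocol.

\begin{definition}
\label{d:capacity}\hfill
\begin{enumerate}
\item A rate $\sigma$ is \emph{achievable} for a source $(X,Y,Z)$ if for every $m$ there is a protocol on $(X^m,Y^m)$, with transcript $\Pi$, after which Alice and Bob locally compute keys $K,K'\in\zo^{\lfloor\sigma m\rfloor}$ with $\Pr[K\neq K']=o(1)$ and $H(K\mid\Pi,Z^m)\ge\sigma m-o(m)$. The supremum of the achievable rates is $\SK$.
\item $\SKP$ is defined in the same way, except that the transcript begins with the rectangle containing $(X^m,Y^m)$ in a fixed partition into rectangles of the set of all input pairs.
\end{enumerate}
\end{definition}

By Fano's inequality, such keys satisfy $H(K\mid K')=o(m)$. We use two standard facts~\cite{AC,Mau}. The first is that $\SK\le I(X:Y)$. The second is that if a protocol on $m$ samples produces any $K$, $K'$ and $\Pi$, then
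\begin{equation}
\label{e:oneway}
m\cdot\SK\ge H(K\mid\Pi,Z^m)-H(K\mid K').
\end{equation}
This rate is reached by repeating the protocol and then applying error correction and privacy amplification. A product of partitions is a partition, so the same fact holds for $\SKP$ when Merlin takes part.

\begin{definition}
A \emph{product channel} $W$ assigns to every pair $(x,y)$ a probability distribution of the form $W_{x,y}(\pi)=a_\pi(x)b_\pi(y)$, with nonnegative factors. It has \emph{cost at most $r$} if there is a probability distribution $q$ such that $W_{x,y}(\pi)\le2^rq(\pi)$ for all $x,y,\pi$.
\end{definition}

Protocols and partitions both give product channels. If $\Pi$ is the output of a channel of cost at most $r$, then $I(\Pi:X,Y)\le\Ex\,\KL(W_{X,Y}\|q)\le r$ under \emph{every} input distribution. The next lemma is a form of the Pythagorean property from~\cite{BJKS}.

\begin{lemma}[Recoupling]
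\label{l:recouple}
Let $W$ be a product channel and let $\omega$ be a distribution. If the pairs $(X,Y)$ and $(X',Y')$ have the same two marginals, then $\Ex\,h^2(W_{X',Y'},\omega)\le16\,\Ex\,h^2(W_{X,Y},\omega)$.
\end{lemma}
\begin{proof}
Multiply $a_\pi(x)+a_\pi(x')\ge2\sqrt{a_\pi(x)a_\pi(x')}$ by $\sqrt{b_\pi(y)b_\pi(y')}$ and sum over $\pi$. This gives
\[
h^2(W_{x,y},W_{x,y'})+h^2(W_{x',y},W_{x',y'})\le2h^2(W_{x,y},W_{x',y'}).
\]
Adjoin variables $X'',Y''$ such that $(X',Y'')$ and $(X'',Y')$ are each distributed as $(X,Y)$. Then
\begin{align*}
h(W_{X',Y'},\omega)&\le\sqrt2\,h(W_{X',Y''},W_{X'',Y'})+h(W_{X',Y''},\omega)\\
&\le(1+\sqrt2)\,h(W_{X',Y''},\omega)+\sqrt2\,h(W_{X'',Y'},\omega).
\end{align*}
Take $L_2$ norms and note that $1+2\sqrt2<4$.
\end{proof}

The last lemma is the property that separates protocols from partitions. It serves the same purpose as the information odometer of Braverman and Weinstein~\cite{BW}.

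\begin{lemma}[Capping]
\label{l:cap}
Consider a protocol with weights $a_v,b_v$. Let $\bar a_v=\Ex\,a_v(X)$ and $\bar b_v=\Ex\,b_v(Y)$ for some random inputs $X,Y$, and let $M\ge1$. There is a product channel $W$ of cost at most $2\log M$ such that
\[
W_{x,y}(\pi)\ge a_\pi(x)b_\pi(y)\quad\text{whenever}\quad a_\pi(x)\le M\bar a_\pi\ \text{ and }\ b_\pi(y)\le M\bar b_\pi .
\]
\end{lemma}
\begin{proof}
Fix $x$. Going down from the root, we define weights $\tilde a_v(x)$ that obey~\eqref{e:tree} and satisfy
\begin{equation}
\label{e:cap}
\min\{a_v(x),M\bar a_v\}\le\tilde a_v(x)\le M\bar a_v .
\end{equation}
The root gets weight $1$. At a node of Bob the children inherit the weight. At a node $v$ of Alice,
\[
\sum_{v'}\min\{a_{v'}(x),M\bar a_{v'}\}\le\min\{a_v(x),M\bar a_v\}\le\tilde a_v(x)\le\sum_{v'}M\bar a_{v'} .
\]
So we can choose weights for the children that lie in the intervals~\eqref{e:cap} and add up to $\tilde a_v(x)$. Define $\tilde b_v(y)$ in the same way. The new weights define a protocol, and we let $W_{x,y}(\pi)=\tilde a_\pi(x)\tilde b_\pi(y)$. The averaged weights also obey~\eqref{e:tree}, so $q(\pi)=\bar a_\pi\bar b_\pi$ is a probability distribution. Both assertions now follow from~\eqref{e:cap}.
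\end{proof}

\section{The main inequality}
\label{s:main}

\begin{definition}
\label{d:planted}\hfill
\begin{enumerate}
\item A \emph{planted pair} is given by nonempty sets $A_\delta,B_\delta\subseteq\zo^N$ for $\delta\in\zo^d$, where $d\ge1$. We draw $D$ uniformly from $\zo^d$, and then $(X,Y)$ uniformly from $A_D\times B_D$.
\item $\kappa(r)$ is the supremum of $I(D:\Pi)$, where $\Pi$ is the output on $(X,Y)$ of a product channel of cost at most $r$.
\item Let $\Delta\le N$ be a nonnegative integer. Let $F,F'$ be $(N-\Delta)\times N$ matrices and $G,G'$ be $d\times N$ matrices over $\mathbb F_2$, uniform, independent of each other and of $(D,X,Y)$. The \emph{fingerprinting eavesdropper} holds
\[
Z_\Delta=(F,\,G,\,F',\,G',\ FX,\ GX\oplus D,\ F'Y,\ G'Y\oplus D).
\]
\end{enumerate}
\end{definition}

So Eve has a fingerprint of $X$ that is $\Delta$ bits shorter than $X$, and she has $D$ encrypted under $X$. She has the same for $Y$. The matrices are fresh in every sample, and Alice and Bob do not see them.

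\begin{theorem}[Main Inequality]
\label{t:main}
For every planted pair, the source $(X,Y,Z_\Delta)$ satisfies
\begin{equation}
\label{e:main}
\SK\le\kappa(2\Delta+22d^2)+6 .
\end{equation}
\end{theorem}

\begin{remark}
If the conversation reveals more than $\Delta$ bits about $X_i$, then Eve should be able to recover $X_i$, and hence $D_i$, which makes the $i$-th sample useless. On the other samples the protocol should act like a channel of small cost. The difficulty is that a message can mix all the samples. We separate the two kinds of samples with an extremal set, as in the density arguments of lifting theorems~\cite{GLMWZ}. The extremal property is exactly what Eve needs for Slepian--Wolf decoding~\cite{SW}.
\end{remark}

\begin{proof}
Write $Z=Z_\Delta$, $\gamma=N-\Delta$ and $r=2\Delta+22d^2$. Let $\sigma$ be an achievable rate. Since $X$ and $Y$ are independent given $D$, we have $\sigma\le I(X:Y)\le d$. Consider the protocol on $m$ samples, with transcript $\Pi_0$ and keys $K,K'$ of at most $dm$ bits.

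For a fixed set $U\subseteq[m]$, let $P(x_U\mid\pi_0)=\Pr[X_U=x_U\mid\Pi_0=\pi_0]$, and define the random variable
\[
\phi(U)=\log\frac1{P(X_U\mid\Pi_0)}+\gamma\,(m-|U|).
\]
Let $E_A$ be the set that minimizes $\phi$, with ties broken in a fixed way. It is a function of $(X^m,\Pi_0)$, so Alice can compute it. Define $E_B$ in the same way from $(Y^m,\Pi_0)$. We call the samples in $E=E_A\cup E_B$ \emph{exposed}.

\begin{claim}
\label{c:decode}
$H(E_A,X_{E_A}\mid\Pi_0,Z^m)\le2m$, and similarly for Bob.
\end{claim}
\begin{proof}[Proof of claim]
Let $V=(F_iX_i)_{i\le m}$. The matrices $F^m$ are independent of $(X^m,\Pi_0)$. Fix values $x^m,\pi_0$, and draw a clone of $x^m$ from $P(\cdot\mid\pi_0)$. If the clone agrees with $x^m$ exactly on $U$, then all their fingerprints agree with probability $2^{-\gamma(m-|U|)}$. Therefore
\[
\Ex_{F^m}\Pr\big[V=(F_ix_i)_i\ \big|\ \pi_0,F^m\big]\le\sum_U2^{-\phi(U)}\le2^{m-\phi(E_A)} .
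\]
By Jensen's inequality, $H(V\mid\Pi_0,F^m)\ge\Ex\,\phi(E_A)-m$.

On the other hand, $2^{-m}P(x_U\mid\pi_0)$ is a probability distribution on the pairs $(U,x_U)$, and entropy is at most cross-entropy. Also, given $F^m$ and $(E_A,X_{E_A})$, only $\gamma(m-|E_A|)$ bits of $V$ are unknown. Hence $H(E_A,X_{E_A},V\mid\Pi_0,F^m)\le m+\Ex\,\phi(E_A)$. Subtracting the two bounds, we get $H(E_A,X_{E_A}\mid\Pi_0,F^m,V)\le2m$. Finally, $F^m$ and $V$ are part of $Z^m$.
\end{proof}

Extend the protocol by letting Alice announce $E_A$ and $K$, and Bob announce $E_B$. The result is still a protocol. Its transcript is $\Pi=(\Pi_0,E_A,K,E_B)$. Let $g_i\ge0$ be the random variable whose value, when $\Pi=\pi$ and $D_{-i}=\delta_{-i}$, is $d-H(D_i\mid\Pi=\pi,D_{-i}=\delta_{-i})$.

\begin{claim}
\label{c:key}
$H(K\mid\Pi_0,Z^m)\le4m+H(K\mid K')+\sum_i\Ex[\one_{i\notin E}\,g_i]$.
\end{claim}
\begin{proof}[Proof of claim]
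Let $Q=(\Pi_0,E_A,E_B,D_E)$. The string $D_i$ can be computed from $Z_i$ together with either $X_i$ or $Y_i$. So Claim~\ref{c:decode} gives $H(Q\mid\Pi_0,Z^m)\le4m$, and
\[
H(K\mid\Pi_0,Z^m)\le4m+H(K\mid Q)=4m+H(K\mid Q,D^m)+I(K:D^m\mid Q).
\]
Given $D^m$ the inputs are independent, and therefore $K$ and $K'$ are independent given $(\Pi_0,D^m)$. Hence $H(K\mid Q,D^m)\le H(K\mid\Pi_0,D^m)\le H(K\mid K')$. Next,
\[
I(K:D^m\mid Q)=H(D^m\mid Q)-H(D^m\mid\Pi,D_E),
\]
and the first term is at most $d\cdot\Ex(m-|E|)$. A value $\pi$ of $\Pi$ determines $E$, and by the chain rule
$H(D^m\mid\Pi=\pi,D_E)\ge\sum_{i\notin E}H(D_i\mid\Pi=\pi,D_{-i})$. Averaging over $\pi$ proves the claim.
\end{proof}

We now show that little is revealed about most of the unexposed samples, even to someone who knows $D^m$. Write $P_i(x\mid\pi,\delta^m)=\Pr[X_i=x\mid\Pi=\pi,D^m=\delta^m]$, and let
\[
L_A=\big\{\,i\notin E_A\ :\ P_i(X_i\mid\Pi,D^m)>2^{10d^2-\gamma}\,\big\}.
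\]
Define $L_B$ in the same way for Bob.

\begin{claim}
\label{c:few}
$\Ex|L_A|\le m/(2d)$ and $\Ex|L_B|\le m/(2d)$.
\end{claim}
\begin{proof}[Proof of claim]
Condition on $\Pi_0=\pi_0$. The tuple $\Xi=(E_A,K,E_B,D^m,L_A)$ takes at most $2^{(2d+3)m}\le2^{5dm}$ values. A possible value $\xi$ specifies a transcript $\pi$, a string $\delta^m$, and two disjoint sets $U,L$, the values of $E_A,L_A$. For this fixed $\xi$, define
\[
\Lambda_\xi(x^m)=\frac{P(x_U\mid\pi_0)}{P(x_{U\cup L}\mid\pi_0)}\ \prod_{i\in L}P_i(x_i\mid\pi,\delta^m).
\]
The product is a probability distribution on $x_L$, so $\Ex\,\Lambda_\xi(X^m)\le1$. Summing over $\xi$, we obtain $\Ex\,\Lambda_\Xi(X^m)\le2^{5dm}$.

By minimality, $\phi(E_A\cup L_A)\ge\phi(E_A)$. This says that the fraction in $\Lambda_\Xi(X^m)$ is at least $2^{\gamma|L_A|}$. By the definition of $L_A$, it follows that $\Lambda_\Xi(X^m)\ge2^{10d^2|L_A|}$. Jensen's inequality gives $10d^2\,\Ex|L_A|\le5dm$. The proof for $L_B$ is the same.
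\end{proof}

\begin{claim}
\label{c:single}
For every $i$, $\ \Ex[\one_{i\notin E}\,g_i]\le d\cdot\Pr[i\in L_A\cup L_B]+\kappa(r)+1$.
\end{claim}
\begin{proof}[Proof of claim]
We condition throughout on $D_{-i}=\delta_{-i}$. Then $X_{-i}$, $Y_{-i}$ and $(D_i,X_i,Y_i)$ are independent. Average Alice's weights in the extended protocol over $X_{-i}$, and Bob's weights over $Y_{-i}$. This preserves~\eqref{e:tree}, so $\Pi$ is the transcript of a protocol on the single pair $(X_i,Y_i)$. Let $a_v,b_v$ be its weights, and let $\bar a_v=\Ex\,a_v(X_i)$ and $\bar b_v=\Ex\,b_v(Y_i)$. For $x\in A_{\delta_i}$,
\[
P_i(x\mid\pi,\delta^m)=\frac{a_\pi(x)}{\sum_{x'\in A_{\delta_i}}a_\pi(x')}\ge\frac{a_\pi(x)}{2^{N+d}\,\bar a_\pi},
\]
because every $x'\in A_{\delta_i}$ has $\Pr[X_i=x']\ge2^{-N-d}$.

Let $C$ be the indicator of the event $i\notin E\cup L_A\cup L_B$, and let $M=2^{\Delta+11d^2}$. If $C=1$, then
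$a_\Pi(X_i)\le2^{N+d+10d^2-\gamma}\,\bar a_\Pi\le M\bar a_\Pi$, and likewise $b_\Pi(Y_i)\le M\bar b_\Pi$. Apply Lemma~\ref{l:cap}, and let $\tilde\Pi$ be the output of the resulting channel on a planted pair $(X,Y)$ with label $D$. The channel has cost at most $r$, and for all $\delta,\pi$,
\[
\Pr[D_i=\delta,\ \Pi=\pi,\ C=1]\le\Pr[D=\delta,\ \tilde\Pi=\pi].
\]
So we can adjoin to $(D,\tilde\Pi)$ a bit $\tilde C$ for which $\Pr[D=\delta,\tilde\Pi=\pi,\tilde C=1]$ equals the left hand side.

The event $i\notin E$ is determined by $\Pi$, and conditioning on $C$ does not increase entropy. Therefore
\[
\Ex[\one_{i\notin E}\,g_i]\le d\cdot\Pr[i\notin E,\ C=0]+\sum_\pi\Pr[\Pi=\pi,C=1]\,\big(d-H(D_i\mid\Pi=\pi,C=1)\big).
\]
The first term is at most $d\cdot\Pr[i\in L_A\cup L_B]$. The sum does not change if we replace $(D_i,\Pi,C)$ by $(D,\tilde\Pi,\tilde C)$. After adding the nonnegative terms with $\tilde C=0$, it becomes
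$I(D:\tilde\Pi,\tilde C)\le I(D:\tilde\Pi)+1\le\kappa(r)+1$.
It remains to average over $\delta_{-i}$.
\end{proof}

Claims~\ref{c:key}, \ref{c:few} and~\ref{c:single} give $H(K\mid\Pi_0,Z^m)\le m(\kappa(r)+6)+H(K\mid K')$. Dividing by $m$ and letting $m\to\infty$, we obtain $\sigma\le\kappa(r)+6$.
\end{proof}

\section{A planted pair that is easy for partitions}
\label{s:tables}

The construction adapts the pointer functions of~\cite{GPW,ABB}, which were analyzed by information-theoretic methods in~\cite{GJPW}. A key is hidden behind pointers also in~\cite{BGGS}, where Eve has no side information and communication is limited.

Let $\lambda\ge12$ be an integer, and put
\[
n=2^\lambda,\qquad w=n^3,\qquad s=\lambda^2,\qquad t=6\lambda,\qquad k=n(s-t).
\]
Each of $X$ and $Y$ is an array of \emph{slots} with $n$ columns and $w$ rows. A slot holds a \emph{word} of $s$ bits and a \emph{share} of $3n\lambda$ bits. The first $t$ bits of the word are its \emph{tag}, and the other bits are its \emph{body}. An array thus has $N=nw(s+3n\lambda)$ bits. A list $p=(p_1,\dots,p_n)$ of rows is written with $3n\lambda$ bits, the length of a share.

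To draw $(X,Y)$, choose a column $c$ and a list $p$ uniformly, and fill both arrays with independent uniform bits. The slots $(j,p_j)$ are called \emph{planted}. Now overwrite part of Bob's array:
\begin{itemize}
\item For $j\ne c$, the planted slot is a \emph{leaf}. Bob's word is set equal to Alice's word.
\item The slot $(c,p_c)$ is the \emph{root}. Bob's word is set to Alice's word with the first bit flipped, and Bob's share is set to the XOR of Alice's share and $p$.
\end{itemize}
For $j\neq c$, let $D_j$ consist of $p_j$ and Alice's word in the slot $(j,p_j)$. Let $D_c$ consist of $p_c$ and of Alice's word and share at the root. (In this section there is only one sample, and subscripts refer to columns.) The tuple $D=(c,D_1,\dots,D_n)$ is a uniform string of
\[
d=ns+6n\lambda+\lambda
\]
bits. Given $D$, the two arrays are independent and uniform on subcubes. So $(X,Y)$ is a planted pair. We take $\Delta=wt+3d\le N$ and $Z=Z_\Delta$. All asymptotics are for $\lambda\to\infty$.

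\begin{lemma}
\label{l:partition}
There is a partition of $\zo^N\times\zo^N$ into rectangles with the following property. From the rectangle $T$ containing $(X,Y)$ and from their own arrays, Alice and Bob compute $K,K'\in\zo^k$ such that
\[
\Pr[K\ne K']\le2n^{-3}\qquad\text{and}\qquad H(K\mid T,Z)\ge(1-2n^{-3})\,k-2^{2-d}.
\]
\end{lemma}
\begin{proof}
A \emph{certificate} consists of the following data.
\begin{enumerate}
\item A column $c$, and the tags of all the slots of this column in both arrays. We require that in no slot the two tags are equal, and that in exactly one slot they differ in the first bit only.
\item The two shares in that slot. Their XOR defines a list $p$.
\item For every $j\ne c$, one tag, to be carried by the slot $(j,p_j)$ in both arrays.
\end{enumerate}
The pairs that agree with a certificate form a rectangle. These rectangles are disjoint. Indeed, suppose that $(x,y)$ agrees with two certificates, with columns $c$ and $c'$. If $c\ne c'$, the second certificate gives a slot with equal tags in column $c$, which the first one forbids. If $c=c'$, then $(x,y)$ determines the three items in turn, so the certificates coincide. We complete the partition with rectangles consisting of one cell.

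Given a certificate, each party outputs the bodies of its words in the $n$ slots singled out in items 1 and 3. Given one of the remaining rectangles, both output $0^k$.

Let $K^*$ consist of the bodies of the planted words. Let $T^*$ consist of the true $c$ and $p$, the tags in the planted slots, all the tags in column $c$ of both arrays, and the two shares at the root. Then $K^*$ is uniform and independent of $T^*$. Call a value of $T^*$ \emph{good} if in every unplanted slot of column $c$ the two tags differ outside the first bit. This fails with probability at most $2w2^{-t}=2n^{-3}$. A good value is a certificate, so it determines $T$, and then $K=K'=K^*$.

Fix values of $T^*$ and $K^*$. They determine $D$. The arrays remain independent, and each is uniform on a subcube with at most $wt+d$ fixed bits. The string $(FX,GX)$ has $b=N-wt-2d$ bits. Two independent copies of $X$ give the same string with probability at most $2^{-b}+2^{-b-d}$. By Jensen's inequality, the entropy of this string given $F,G$ is at least $b-2^{1-d}$. The same holds for Bob's string, independently. The matrices are independent of $(T^*,K^*)$, and the rest of $Z$ has $2b$ bits. Hence $I(K^*:Z\mid T^*=\tau)\le2^{2-d}$ for every $\tau$, and
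\[
H(K\mid T,Z)\ge\sum_{\tau\text{ good}}\Pr[T^*=\tau]\;H(K^*\mid Z,\,T^*=\tau)\ge(1-2n^{-3})\,k-2^{2-d}.\qedhere
\]
\end{proof}

This partition has large rectangles on typical inputs and tiny rectangles elsewhere. A channel whose cost is small on all inputs is much weaker.

\begin{lemma}
\label{l:kappa}
For this planted pair and every $r\ge0$,
\[
\kappa(r)\le\lambda+O\Big(\frac{d\,r}{nw}+\frac dw\Big).
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the output of a product channel of cost at most $r$. We show that the channel does not notice a second leaf in a column, and deduce by symmetry that it does not notice the first one. A similar argument is used for the Tribes function in~\cite{JKS}.

Consider an auxiliary input distribution in which all $n$ planted slots are leaves and there is no root. Independently of it, choose a uniform ordered pair $(c,j)$ of distinct columns. Let $u$ be the pair of planted slots in these two columns, and let $\alpha,\beta$ be their full contents in Alice's and Bob's arrays. The pair $(\alpha,\beta)$ has the \emph{leaf coupling}: equal uniform words and independent uniform shares. Let $\theta$ consist of the positions and the full contents, in both arrays, of the other $n-2$ planted slots. Finally, let $v$ consist of one new uniformly chosen slot in each of the columns $c,j$.

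For given $c,j,\theta$, let $P_u(\alpha,\beta)$ be the law of $\Pi$ when the other planted slots are as in $\theta$, the slots $u$ hold $(\alpha,\beta)$, and all remaining bits of both arrays are independent and uniform. If $u\cap v=\emptyset$, let $P_{u,v}(\alpha,\beta;\alpha',\beta')$ be the law when in addition the slots $v$ hold $(\alpha',\beta')$. The remaining bits are averaged separately in the two arrays, so $P_u$ and $P_{u,v}$ are product channels.

\emph{Step 1: unplanted slots are not noticed.} Given the positions and contents of all planted slots, the contents of the $nw$ slots are independent, and together they share at most $r$ bits of information with $\Pi$. Every slot belongs to $v$ with probability $2/(nw)$. By Lemma~\ref{l:basic}(1) and $h^2\le\KL$,
\begin{equation}
\label{e:step1}
\Ex\Big[\one_{u\cap v=\emptyset}\ h^2\big(P_{u,v}(\alpha,\beta;\alpha',\beta'),\,P_u(\alpha,\beta)\big)\Big]\le\frac{2r}{nw},
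\end{equation}
where $\alpha',\beta'$ are independent and uniform.

\emph{Step 2: leaves are not noticed.} From now on let $(\alpha',\beta')$ have the leaf coupling. By Lemma~\ref{l:recouple}, inequality~\eqref{e:step1} remains true with $32r/(nw)$ on the right. Given $c,j,\theta$, the triples $(u,\alpha,\beta)$ and $(v,\alpha',\beta')$ are now independent and identically distributed. So the same bound holds with $P_v(\alpha',\beta')$ in place of $P_u(\alpha,\beta)$. Since $\Pr[u\cap v\ne\emptyset]\le2/w$, the triangle inequality gives
\[
\Ex\,h^2\big(P_u(\alpha,\beta),\,P_v(\alpha',\beta')\big)\le\frac{128r}{nw}+\frac4w .
\]

\emph{Step 3: the root is not noticed.} The list $p$ is determined by $\theta$ and $u$. Let $(\alpha^*,\beta^*)$ be random contents for $u$ that make the slot in column $j$ a leaf and the slot in column $c$ a root for $p$. Each of $\alpha^*$ and $\beta^*$ is uniform. Apply Lemma~\ref{l:recouple} to $P_u$ with $\omega=P_v(\alpha',\beta')$, for every fixed value of $c,j,\theta,u,v,\alpha',\beta'$. We get
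\begin{equation}
\label{e:step3}
\varepsilon:=\Ex\,h^2\big(P_u(\alpha^*,\beta^*),\,P_v(\alpha',\beta')\big)\le16\Big(\frac{128r}{nw}+\frac4w\Big).
\end{equation}
Let $\varepsilon_{c,j}$ be this expectation for fixed $c,j$.

\emph{Step 4: back to information.} With the contents $(\alpha^*,\beta^*)$, the arrays have the distribution of our planted pair with the root in column $c$. Fix $c,j$, let $l$ be one of these two columns, and let $l'$ be the other. Given $\theta$, $D_{l'}$ and $(v,\alpha',\beta')$, the string $D_l$ is uniform and $P_v(\alpha',\beta')$ is a fixed distribution. If $D_l$ is given as well, the law of $\Pi$ is the average of $P_u(\alpha^*,\beta^*)$ over the two shares of the leaf in column $j$, and it does not depend on $(v,\alpha',\beta')$. By~\eqref{e:mono}, convexity of $h^2$, and Lemma~\ref{l:basic}(2),
\[
I(D_l:\Pi\mid D_{<l})\le I(D_l:\Pi\mid\theta,D_{l'})\le52\,|D_l|\,\varepsilon_{c,j},
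\]
where $|D_l|$ is the length of $D_l$. We use this with $l=j$ for each $j\ne c$, and with $l=c$ averaged over $j\neq c$. The strings $D_j$ with $j\ne c$ all have the same length. Hence the chain rule and averaging over $c$ give
\[
I(D:\Pi)\le H(c)+I(D_1,\dots,D_n:\Pi\mid c)\le\lambda+52\,d\,\varepsilon .
\]
The lemma follows from~\eqref{e:step3}.
\end{proof}

\section{Application to the secret key capacity}
\label{s:app}

We first check that the Gohari--Anantharam bound holds for partitions. The argument is theirs, with Theorem~\ref{t:rz} applied to Merlin's announcement.

\begin{theorem}
\label{t:barrier}
For every source, $\SK\le\SKP\le\GA\le I(X:Y)$. The bound $\SKP\le\GA$ remains true if Merlin uses, on $m$ samples, a covering of thickness $\rho=2^{o(m)}$.
\end{theorem}
\begin{proof}
The first inequality is trivial, and the last one follows by taking $J$ constant in~\eqref{e:ga}. For the middle one, fix $J$ and adjoin an instance of it to every sample. Let $\Pi$ be the whole transcript, which begins with Merlin's rectangle $T$. If the private coins are counted as part of the inputs, then for each value of $T$ the rest of the transcript defines a partition into rectangles. Data processing and two applications of Theorem~\ref{t:rz} give
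\[
I(K:K'\mid\Pi,J^m)\le I(X^m:Y^m\mid T,J^m)\le m\,I(X:Y\mid J)+\log\rho .
\]
So $H(K\mid\Pi,J^m)\le m\,I(X:Y\mid J)+\log\rho+H(K\mid K')$. Now let $U_i=(\Pi,J_{<i},Z_{>i})$. Replacing $Z_i$ by $J_i$ one index at a time, we obtain
\[
H(K\mid\Pi,Z^m)-H(K\mid\Pi,J^m)=\sum_{i=1}^m\big(I(K:J_i\mid U_i)-I(K:Z_i\mid U_i)\big).
\]
The pair $(U_i,K)$ is independent of $(J_i,Z_i)$ given $(X_i,Y_i)$, so each term is at most the supremum in~\eqref{e:ga}. Add the two bounds, divide by $m$, and let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gap}]
Take the source $(X,Y,Z)$ of Section~\ref{s:tables}. Here $k=n(\lambda^2-6\lambda)$, so $\lambda\le\log k$, and a sample has $O(N^2)=\poly(k)$ bits.

Since $k/n^3\to0$, Lemma~\ref{l:partition} gives the assertion about one sample. By Fano's inequality $H(K\mid K')=o(1)$, so~\eqref{e:oneway} gives $\SKP\ge k-o(1)$. Also $I(X:Y)\le d=(1+o(1))k$. Theorem~\ref{t:barrier} supplies the inequalities in between.

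For the capacity, note that $d=O(n\lambda^2)$, and therefore $r=2\Delta+22d^2=O(w\lambda)$. By Theorem~\ref{t:main} and Lemma~\ref{l:kappa},
\[
\SK\le\kappa(r)+6=O\Big(\lambda+\frac{n\lambda^2\cdot w\lambda}{nw}\Big)=O(\lambda^3).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:gap}]
Take the source of Theorem~\ref{t:gap} with $k$ large, and let $\eta=2L/k$. In the new source the three parties receive a sample of the old source with probability $\eta$, and otherwise they all receive the symbol $\bot$.

Extend the partition of Lemma~\ref{l:partition} by one-cell rectangles, and let the parties output $\bot$ on input $\bot$. This multiplies $H(K\mid T,Z)-H(K\mid K')$ by $\eta$. By~\eqref{e:oneway} and Theorem~\ref{t:barrier}, the new source has $\GA\ge\SKP\ge\eta(k-o(1))>L$.

A protocol on $m$ samples of the new source can be run on $\lceil2\eta m\rceil$ samples of the old one. Alice draws and announces the positions of the symbols $\bot$, and the old samples suffice to fill the other positions with probability tending to $1$. So the new capacity is at most $2\eta\cdot O(\log^3k)$, which is less than $\epsilon$ for large $k$.
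\end{proof}

\subsection{Comparison with conventional techniques}

The conventional upper bounds follow a quantity such as $I(X:Y\mid J)$ through the conversation and show that no message increases it. These proofs appear to use the protocol tree, but Theorem~\ref{t:rz} shows that they need only the rectangles. For the source of Section~\ref{s:tables}, no argument that is valid for partitions can give a bound below $k-o(1)$.

The proof of Theorem~\ref{t:main} uses the tree in one place, Lemma~\ref{l:cap}. In a protocol, a party can limit what it reveals about its own input at every step, and the result is again a protocol. We can then run the capped protocol on inputs that the source almost never produces, such as arrays without a root, and its cost is still small. This is what Lemma~\ref{l:kappa} requires. Merlin's partition has no such capped version. On most arrays without a root he has no certificate, and he announces the entire input.

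\begin{remark}
\label{r:zero}
If $\SKP>0$, then $\SK>0$, so the gap in Corollary~\ref{c:gap} cannot be widened to a zero capacity. Indeed, suppose that a partition $\rt$, followed by a protocol, makes the right hand side of~\eqref{e:oneway} positive. Alice names a uniformly random rectangle of $\rt$, and both parties say whether their inputs fit it. They succeed with probability $1/|\rt|$, whatever the inputs are. On success they continue as if Merlin had spoken, and otherwise they both output $\bot$. The right hand side of~\eqref{e:oneway} is divided by $|\rt|$, so it stays positive. This agrees with the known characterizations of positive capacity in terms of rectangles~\cite{OW,GGK}.
\end{remark}

\end{document}
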